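# LAST-ITERATE RATES OF SELF-ADAPTIVE HYBRID STEEPEST DESCENT: A COUNTEREXAMPLE AND THE EXPONENT 2/3

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $F$ be a boundedly Lipschitz continuous and strongly monotone operator on a real Hilbert space, and let $T$ be a nonexpansive mapping with a fixed point. He, Liu and Qin solved $\mathrm{VI}(Fix(T),F)$ by a self-adaptive hybrid steepest descent algorithm and proved ergodic rates for the Minty gap with every exponent below $1/2$. We show by a planar example that the last iterate of their algorithm has no rate in this gap, for any nonincreasing parameter sequence tending to zero. Replacing a product by a minimum in their step size gives the last-iterate bound $O(n^{-2/3})$ for both the gap and the fixed point residual, still without knowledge of any constant of $F$. No deterministic step size rule that uses the values of $T$ along the run and takes steps at most $1/L$, where $L$ is the Lipschitz constant of $F$, guarantees a better common rate. For $F=I$ and prescribed nonincreasing steps in $[0,1]$, we also find the optimal asymptotic worst-case constant in the gap, which is $(3/16)^{1/3}$.

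**Keywords.** Variational inequality; Hybrid steepest descent algorithm; Self-adaptive step size; Last iterate; Lower bound; Halpern iteration.

**AMS Subject Classification:** 47J20, 47H09, 65K15, 90C25.

## 1. INTRODUCTION

Let $\mathscr H$ be a real Hilbert space, let $T:\mathscr H\to\mathscr H$ be nonexpansive with $Fix(T)\ne\emptyset$, and let $F:\mathscr H\to\mathscr H$ be boundedly Lipschitz continuous and $\eta$-strongly monotone. The problem $\mathrm{VI}(Fix(T),F)$ asks for the point $x^*\in Fix(T)$ satisfying
$$\langle Fx^*,p-x^*\rangle\ge0,\quad\forall p\in Fix(T).\tag{1.1}$$
The hybrid steepest descent (HSD) method of Deutsch and Yamada [1, 2],
$$x_{n+1}=T(x_n-s_nFx_n),\tag{1.2}$$
approximates $x^*$ without projecting onto $Fix(T)$. Its iterates are usually infeasible, so we measure their quality by both the residual and the Minty gap,
$$R(x)=\|x-Tx\|,\qquad G(x)=\sup_{p\in Fix(T)}\langle Fp,x-p\rangle.\tag{1.3}$$

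He and Xu [3] treated boundedly Lipschitz operators with known constants. He, Liu and Qin [4] dispensed with the constants by taking $s_n=\lambda_n\mu_n$, where $\mu_n$ is computed from secants of $F$ between the iterates and a Picard orbit of $T$. For $\lambda_n=n^{-\alpha}$ with $\frac12<\alpha<1$, they bounded the gap of a weighted average of the iterates, over bounded subsets of $Fix(T)$, by $O(n^{\alpha-1})$.

The residual alone is well understood. Sabach and Shtern [5] obtained $R(x_n)=O(1/n)$ for their method BiG-SAM, with no rate for the outer objective. For Halpern's iteration [6], Lieder [7] found a tight residual bound, which Park and Ryu [8] proved optimal.

Estimates for the outer problem mostly concern averaged or selected points. For strongly monotone $F$, Samadi and Yousefian [9] and Cortild, Marschner and Staudigl [10] reach $O(1/n)$ up to logarithms, using other algorithms and averages whose weights depend on $\eta$. Merchav and Sabach [11] estimate the outer objective at a best iterate. For monotone $F$ and under a summability condition on the inner problem, Boţ, Chenchene, Csetnek and Hulett [12] obtain $O(n^{-\alpha})$ for the last residual and $O(n^{\alpha-1})$ for the gap at an average. They also review last-iterate bounds of order $n^{\alpha-1}$ for convex outer objectives. We know of no earlier sharp last-iterate rate for the pair (1.3).

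The purpose of this paper is to determine what can be achieved when the averaging in [4] is dropped. We prove the following.

(a) With $s_n=\min\{\lambda_n,\mu_n\}$, $\lambda_n=cn^{-\alpha}$ and $0<\alpha<1$, one has $R(x_n)=O(n^{-\alpha})$ and $G(x_n)\le O(n^{-\alpha}+n^{-2(1-\alpha)})$ (Theorem 3.2).

(b) With the original steps $s_n=\lambda_n\mu_n$ and any nonincreasing null sequence $\{\lambda_n\}\subset(0,1]$, no rate holds for $G(x_n)$, even for a linear $F$ on $\mathbb R^2$ (Theorem 3.5).

(c) For that same $F$, no deterministic rule that chooses $s_n\le1/L$ from the values of $T$ seen along the run improves the common rate $n^{-2/3}$. For $\frac23<\alpha\le1$, a rule of this kind with residual $O(n^{-\alpha})$ cannot guarantee a gap rate faster than $n^{-2(1-\alpha)}$ (Theorem 3.6 and Corollary 3.7). In particular, BiG-SAM has no last-iterate rate for its outer objective.

(d) For $F=I$, $x_1=0$, $\|x^*\|\le1$ and $\dim\mathscr H\ge2$, the estimate in (a) is asymptotically exact in the worst case. Among prescribed nonincreasing steps in $[0,1]$, the choice $s_n=(2/(3n))^{2/3}$ is asymptotically optimal for the gap, including the constant (Theorem 3.9).

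The lower bounds in (b) and (c) hold at infinitely many iterations of a single problem, so they also exclude estimates whose constants depend on the problem. Their proofs use the resisting oracle idea of Nemirovsky and Yudin [13].

Section 2 collects the tools. Section 3 contains the algorithm, its rate and the lower bounds.

## 2. PRELIMINARIES

**Definition 2.1.** A mapping $T$ is *nonexpansive* if it is $1$-Lipschitz. An operator $F$ is *boundedly Lipschitz continuous* if it is Lipschitz on every bounded set. It is *$\eta$-strongly monotone*, where $\eta>0$, if $\langle Fx-Fy,x-y\rangle\ge\eta\|x-y\|^2$ for all $x,y$.

**Remark 2.2.** For $x\in Fix(T)$, the choice $p=(x+x^*)/2$ gives $G(x)\ge\frac\eta4\|x-x^*\|^2$. Outside $Fix(T)$ the gap may be negative, and, as in [4], a rate for $G$ means an upper bound. If $F=\nabla f$, convexity gives $G(x)\le f(x)-f(x^*)$. Lower bounds for $G$ then apply to the objective error as well.

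**Lemma 2.3.** [3] *Under the assumptions of Section 1, problem (1.1) has exactly one solution.*

**Lemma 2.4.** [14] *If $T$ is nonexpansive and $\|x_n-Tx_n\|\to0$, then every weak cluster point of the bounded sequence $\{x_n\}$ lies in $Fix(T)$.*

**Lemma 2.5.** [15] *A nonexpansive mapping from a subset of $\mathbb R^2$ into $\mathbb R^2$ has a nonexpansive extension to $\mathbb R^2$.*

The next statement is a form of Chung's lemma [16].

**Lemma 2.6.** *Let $\lambda_n=cn^{-\alpha}$ with $c>0$ and $0<\alpha<1$. Suppose that $\kappa_n\to\kappa>0$, that $n^{-\beta}b_n\to b$, and that*
$$a_n\le(1-\kappa_n\lambda_n)a_{n-1}+(\lambda_{n-1}-\lambda_n)b_n\tag{2.1}$$
*for all large $n$. Then $\limsup n^{1-\beta}a_n\le\alpha b/\kappa$. If equality holds in (2.1), then $n^{1-\beta}a_n\to\alpha b/\kappa$.*

*Proof.* By comparison, it suffices to treat equality. Since $1/n=o(\lambda_n)$, the numbers $u_n=n^{1-\beta}a_n$ satisfy
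$$u_n=(1-(\kappa+o(1))\lambda_n)u_{n-1}+(\alpha b+o(1))\lambda_n.$$
Hence $e_n=|u_n-\alpha b/\kappa|$ eventually satisfies $e_n\le(1-\kappa\lambda_n/2)e_{n-1}+o(\lambda_n)$. As $\sum\lambda_n=\infty$, we get $e_n\to0$. □

Throughout, $t_+=\max\{t,0\}$, and $a_n\sim b_n$ means $a_n/b_n\to1$.

## 3. MAIN RESULTS

We state the algorithm of [4] and its modification together.

**Algorithm 3.1.**

**Step 1:** Take positive numbers $\lambda_n$ and points $x_0\ne x_1$. Write $r_k=T^{k-1}x_0$ and set $n:=1$.

**Step 2:** With $k$ ranging over the indices $1\le k\le n$ for which $x_k\ne r_k$, put
$$\eta_n=\min_k\frac{\langle Fx_k-Fr_k,x_k-r_k\rangle}{\|x_k-r_k\|^2},\qquad L_n=\max_k\frac{\|Fx_k-Fr_k\|}{\|x_k-r_k\|},\qquad\mu_n=\frac{\eta_n}{L_n^2}.$$

**Step 3:** Put $s_n=\lambda_n\mu_n$ (the *product rule* of [4]) or $s_n=\min\{\lambda_n,\mu_n\}$ (the *minimum rule*), and compute
$$y_n=x_n-s_nFx_n,\qquad x_{n+1}=Ty_n.\tag{3.1}$$
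Increase $n$ by one and go to Step 2.

**Theorem 3.2.** *Let $F$ be boundedly Lipschitz continuous and $\eta$-strongly monotone, and let $T$ be nonexpansive with $Fix(T)\neq\emptyset$. Use the minimum rule with $\lambda_n=cn^{-\alpha}$, where $c>0$ and $0<\alpha<1$. Then $x_n\to x^*$ strongly and, with $M=\|Fx^*\|$,*
$$R(x_n)\le(M+o(1))\lambda_n,\qquad G(x_n)\le(M^2+o(1))\Big(\frac{\lambda_n}2+\frac{\alpha^2}{4\eta^3n^2\lambda_n^2}\Big).$$
*In particular, $\max\{R(x_n),G(x_n)\}=O(n^{-2/3})$ for $\alpha=\frac23$.*

*Proof.* Boundedness is proved as in [4]. Since $s_n\le\mu_n$ and $\eta\le\eta_n\le L_n$, we have $s_n\eta\le1$ and
$$\|(I-s_nF)x_n-(I-s_nF)r_n\|^2\le(1-2s_n\eta_n+s_n^2L_n^2)\|x_n-r_n\|^2\le(1-s_n\eta)\|x_n-r_n\|^2.$$
Therefore
$$\|x_{n+1}-r_{n+1}\|\le(1-s_n\eta/2)\|x_n-r_n\|+s_n\|Fr_n\|.$$
The orbit $\{r_n\}$ is bounded, and induction gives $\|x_n-r_n\|\le\max\{\|x_1-x_0\|,\frac2\eta\sup_k\|Fr_k\|\}$. Let $L$ be a Lipschitz constant of $F$ on a ball containing both sequences. Then $\mu_n\ge\eta/L^2$, so $s_n=\lambda_n$ for all large $n$.

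Next put $v_n=\|x_{n+1}-x_n\|$ and $\bar M=\limsup\|Fx_n\|$. The usual comparison of consecutive steps (cf. [4, 5]) gives, for large $n$,
$$v_n\le(1-2\eta s_n+L^2s_n^2)^{1/2}v_{n-1}+(s_{n-1}-s_n)\|Fx_{n-1}\|.\tag{3.2}$$
Lemma 2.6, with $b_n=\sup_{k\ge n-1}\|Fx_k\|$, yields $\limsup nv_n\le\alpha\bar M/\eta$.

Now let $p\in Fix(T)$ and $d=\|x_n-p\|$. Then
$$d^2-2dv_n\le\|x_{n+1}-p\|^2\le d^2-2s_n\langle Fx_n,x_n-p\rangle+s_n^2\|Fx_n\|^2,$$
and hence
$$\langle Fp,x_n-p\rangle+\eta d^2\le\langle Fx_n,x_n-p\rangle\le\frac{v_n}{s_n}d+\frac{s_n}2\|Fx_n\|^2.\tag{3.3}$$
Maximizing over $d$, and using $\|x_{n+1}-Tx_n\|\le s_n\|Fx_n\|$, we obtain
$$G(x_n)\le\frac{v_n^2}{4\eta s_n^2}+\frac{s_n}2\|Fx_n\|^2,\qquad R(x_n)\le v_n+s_n\|Fx_n\|.\tag{3.4}$$
This proves both estimates with $\bar M$ in place of $M$.

Finally, (3.3) with $p=x^*$ gives $\eta\|x_n-x^*\|^2\le\langle Fx^*,x^*-x_n\rangle+o(1)$. By Lemma 2.4 and (1.1), the upper limit of the right-hand side is at most zero. Thus $x_n\to x^*$ and $\bar M=M$. □

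We turn to lower bounds. Until the end of Corollary 3.7, we fix
$$\mathscr H=\mathbb R^2,\qquad F(X,Y)=(2X-Y,\,Y-X),\qquad x_0=(1,0),\qquad x_1=(0,0).\tag{3.5}$$
Here $F$ is the gradient of the strongly convex function $f=\frac12X^2+\frac12(X-Y)^2$. Its Lipschitz constant is $L=(3+\sqrt5)/2$, so $1/L<2/5$.

Let $\mathcal A$ be the set of nonincreasing $1$-Lipschitz functions $h:\mathbb R\to[0,\infty)$ whose zero set is $[a(h),\infty)$ for some $a(h)\in(0,1]$. For $h\in\mathcal A$ put
$$T_h(X,Y)=(X+h(X),Y).$$
This mapping is nonexpansive. In fact, it is a gradient step for the smooth convex function $\int_X^\infty h$. Its fixed point set is the half-plane $X\ge a(h)$, which contains $x_0$, and $R(X,Y)=h(X)$. If $x=(X,Y)$ with $X\le a=a(h)$ and $Y\ge0$, the test point $p=(a,(a+Y)/2)$ gives
$$G(x)\ge\Gamma(x,a):=\tfrac14(a-Y)^2-\tfrac32(a-X).\tag{3.6}$$

**Definition 3.3.** An *admissible method* for the data (3.5) generates
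$$y_n=x_n-s_nFx_n,\qquad x_{n+1}=y_n+\gamma_n(Tw_n-w_n),\tag{3.7}$$
where $s_n\in[0,\frac25]$, $\gamma_n\in[0,1]$ and $w_n\in\{x_n,y_n\}$. Each choice may be an arbitrary deterministic function of $n$, of $F$, of the Picard orbit of $x_0$, and of the values of $T$ at the points $x_k,y_k$ already generated.

The HSD method is the case $\gamma_n=1$, $w_n=y_n$. Both rules of Algorithm 3.1 are admissible when $\lambda_n\le1$, because $\mu_n\le\mu_1=\frac25$.

Consider the run of an admissible method on $T_h$. Write $x_n=(X_n,Y_n)$, $y_n=(X_n',Y_n')$ and $U_n=\max_{1\le k\le n}X_k$. We call $n$ a *record* if $X_n=U_n$. For $0\le s\le\frac25$, the mapping
$$(I-sF)(X,Y)=((1-2s)X+sY,\ sX+(1-s)Y)$$
preserves every square $[0,U]^2$ and the cone $\{0\le Y\le2X\}$. On this cone it does not increase $X$. The second operation in (3.7) is a move to the right. Since $h$ is nonincreasing, induction gives
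$$x_n,y_n\in[0,U_n]^2,\qquad X_n'\le X_n,\qquad X_{n+1}\le X_n'+h(X_n'),\qquad Y_{n+1}=Y_n'.\tag{3.8}$$
In particular, *any function in $\mathcal A$ that agrees with $h$ on $[0,U_n]$ produces the same $x_1,\dots,x_n$.*

We use this freedom to place the boundary of $Fix(T)$ after watching the run. Let $h\in\mathcal A$, $b=a(h)<1$, $\omega>0$ and $b<a\le1$, and define
$$h^{\omega,a}(X)=\max\{h(X),\min\{\omega,a-X\}\}.$$
This function belongs to $\mathcal A$ and has zero set $[a,\infty)$. We call the run for $h^{\omega,1}$ the *trial run*. Since $X+h(X)\le\max\{X,b\}$, the trial run satisfies
$$X_{n+1}\le\max\{X_n',b\}+\omega,\qquad U_n\le b+n\omega.\tag{3.9}$$
If $a\ge U_n+\omega$, then $h^{\omega,a}=h^{\omega,1}\ge\omega$ on $[0,U_n]$, so the run for $h^{\omega,a}$ coincides with the trial run up to $x_n$. If $n$ is a record with $b\le X_n<1-\omega$, we may take $a=X_n+\omega$, and then
$$\Gamma(x_n,a)\ge\tfrac14(X_n-Y_n)^2-\tfrac32\omega.\tag{3.10}$$

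Fix an admissible method and tolerances $\varepsilon_n\in(0,\infty]$, $\delta_n>0$. We say that $h$ is *bad at $n$* if its run satisfies $U_n<a(h)<1$ and either $h(X_n)\ge\varepsilon_n$ or $\Gamma(x_n,a(h))>\delta_n$.

**Lemma 3.4.** *Assume that for every $h\in\mathcal A$ with $b=a(h)\in[\frac34,1)$, every $\sigma\in(0,\frac{1-b}4)$ and every integer $m\ge1$, there are $\omega\in(0,\frac1m)$, $a\in(b,b+4\sigma]$ and $n>m$ such that $h^{\omega,a}$ is bad at $n$. Then there is $h\in\mathcal A$ whose run satisfies $R(x_n)\ge\varepsilon_n$ or $G(x_n)\ge\delta_n$ for infinitely many $n$.*

*Proof.* Applying the assumption to $(\frac34-X)_+$ gives a function $h_1$ that is bad at some $n_1$. Suppose that $h_j$ is bad at $n_1<\dots<n_j$, so that $h_j(U_{n_j})>0$. Choose $m\ge n_j$ with $1/m\le h_j(U_{n_j})$. For $\omega<1/m$, the function $h_j^{\omega,a}$ agrees with $h_j$ on $[0,U_{n_j}]$. By the continuity of $\Gamma$, it is still bad at $n_1,\dots,n_j$ if $a$ is close enough to $a(h_j)$. The assumption, with $\sigma$ small, therefore provides $h_{j+1}=h_j^{\omega,a}$ that is also bad at some $n_{j+1}>n_j$.

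The functions $h_j$ increase and are bounded by $(1-X)_+$. Their limit $h$ lies in $\mathcal A$, satisfies $a(h)=\lim a(h_j)$, and agrees with $h_j$ on $[0,U_{n_j}]$. Passing to the limit and using (3.6) gives the conclusion at every $n_j$. □

Our first application concerns the algorithm of [4]. In the example, an advance of $X_n$ lowers $\mu_n$, and the smaller step makes $X_n$ advance further. This feedback is too fast for $Y_n$ to follow.

**Theorem 3.5.** *Let $\{\lambda_n\}\subset(0,1]$ be nonincreasing with $\lambda_n\to0$, and let $0<\delta_n\to0$. There is $h\in\mathcal A$ such that the product rule, applied to $T_h$ and the data (3.5), satisfies $G(x_n)\ge\delta_n$ for infinitely many $n$.*

*Proof.* We verify the assumption of Lemma 3.4 with $\varepsilon_n=\infty$. Since $r_k=x_0$, we have $\eta_n=\min_{k\le n}Q(x_k)$ as long as $U_n<1$, where
$$Q(X,Y)=\frac{2(1-X)^2+2(1-X)Y+Y^2}{(1-X)^2+Y^2}.$$
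If $Y=0$, then $Q=2$. Otherwise $Q=2+(2t-1)/(1+t^2)$ with $t=(1-X)/Y$. This expression increases on $[0,\frac12]$ and is at least $2$ for $t\ge\frac12$. Thus, for $\frac34\le u<1$,
$$\min_{[0,u]^2}Q=Q(u,u)=:q(u)=\frac{2-2u+u^2}{1-2u+2u^2},\qquad (uq(u))'=\frac{2(1-u)^2(1+u^2)-u^2}{(1-2u+2u^2)^2}<0.$$

Fix $h,b,\sigma,m$ as in Lemma 3.4, and put $u_1=b+\sigma$, $u_2=b+2\sigma$. Since $u_2q(u_2)<u_1q(u_1)$, we can choose $\kappa\in(0,\sigma/2)$ such that
$$(u_2+4\kappa)Q(x)\le(1-\kappa)(u_1-\kappa)q(u_1)\quad\text{for }x\in[u_2-\kappa,u_2+\kappa]^2.\tag{3.11}$$
Let $0<\omega\le\kappa/2$, consider the trial run, and write $D_n=X_n-Y_n$. Whenever $b\le X_n'\le1-\omega$,
$$X_{n+1}-X_n=\omega-s_n(X_n+D_n),\qquad D_{n+1}-D_n=\omega-s_n(X_n+2D_n).\tag{3.12}$$
We claim that *there is a record $n$ with $u_2<X_n\le u_2+2\kappa$ and $D_n>\kappa^2$.*

As long as $U_n\le u_2$, we have $X_{n+1}\ge X_n-2s_n+\omega$. Since $s_n\to0$, the run passes $u_2$. Let $j$ be the last index with $U_j\le u_1$, and let $k>j$ be the first index with $X_k>u_2$.

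By (3.8) and (3.9), $u_1\ge X_j\ge X_j'>u_1-\omega>b$. Hence $X_j+D_j=2X_j-Y_j\ge u_1-\kappa$. As $X_{j+1}>X_j$, formula (3.12) gives $s_j\le\omega/(u_1-\kappa)$. Also $\eta_j\ge q(u_1)$, because $x_1,\dots,x_j\in[0,u_1]^2$.

The index $k$ is a record with $X_k\le u_2+\omega$. If $D_k>\kappa^2$, the claim holds. Otherwise $0\le D_k\le\kappa^2$, and (3.11) applies to $x_k$. The monotonicity of $\lambda_n$, $\eta_n$ and $L_n$ then gives
$$s_n\le s_j\frac{\eta_k}{\eta_j}\le\frac{\omega\,Q(x_k)}{(u_1-\kappa)q(u_1)}\le\frac{(1-\kappa)\omega}{u_2+4\kappa},\qquad n\ge k.\tag{3.13}$$
Suppose that $n\ge k$ is a record with $u_2<X_n\le u_2+2\kappa$ and $D_n\le\kappa^2$. By (3.13), $s_n(X_n+2D_n)\le(1-\kappa)\omega$. In particular $X_n'\ge X_n-\omega>b$, so (3.12) applies and yields
$$0<X_{n+1}-X_n\le\omega,\qquad D_{n+1}-D_n\ge\kappa\omega.$$
Thus $n+1$ is again a record. Starting from $k$, at most $\kappa/\omega+1$ such steps are needed to reach $D_n>\kappa^2$. During these steps $X_n\le u_2+\kappa+2\omega\le u_2+2\kappa$. The claim follows.

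For this record take $a=X_n+\omega\le b+4\sigma$. By (3.9) and (3.10),
$$n>\sigma/\omega,\qquad\Gamma(x_n,a)\ge\tfrac14\kappa^4-\tfrac32\omega.$$
The number $\kappa$ does not depend on $\omega$. Hence, for all small $\omega$, we have $n>m$ and $h^{\omega,a}$ is bad at $n$. □

We next prove a restriction that applies to every admissible method.

**Theorem 3.6.** *Let $\varepsilon_n,\delta_n$ be positive real numbers, with $\{\delta_n\}$ nonincreasing, such that*
$$\liminf_{N\to\infty}\ \varepsilon_N\sum_{k=1}^N\sqrt{\delta_k+\varepsilon_N}=0.\tag{3.14}$$
*For every admissible method there is $h\in\mathcal A$ such that $R(x_n)\ge\varepsilon_n$ or $G(x_n)\ge\delta_n$ for infinitely many $n$.*

*Proof.* Fix $h,b,\sigma,m$ as in Lemma 3.4. By (3.14), there is $N>m$ such that $\omega=\varepsilon_N$ satisfies
$$m\omega<\sigma,\qquad\omega\sum_{k=1}^N\theta_k\le\sigma,\qquad\text{where }\theta_k=\min\Big\{1,\frac3\sigma\sqrt{\delta_k+\omega}\Big\}.$$
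For the trial run and $k\le N$, put
$$\xi_k=(X_k-b)_+,\qquad\zeta_k=(Y_k-b)_+,\qquad V_k=\sigma+\omega\sum_{j<k}\theta_j\le2\sigma.$$
Consider the inequalities
$$\xi_k\le V_k,\qquad\zeta_k+\theta_k\xi_k\le V_k,\tag{3.15}$$
which hold for $k=1$. If they hold for all $k\le N$, then $U_N\le b+2\sigma$. Taking $a=b+4\sigma$ leaves $x_1,\dots,x_N$ unchanged and gives $h^{\omega,a}(X_N)\ge\omega=\varepsilon_N$. Thus $h^{\omega,a}$ is bad at $N$.

Otherwise, let $n=k+1\le N$ be the first index at which (3.15) fails. Write $s=s_k$, $\theta=\theta_k$, $\xi'=(X_k'-b)_+$ and $\zeta'=(Y_k'-b)_+$. Since $b>0$,
$$\xi'\le(1-2s)\xi_k+s\zeta_k\le V_k,\qquad\zeta'\le s\xi_k+(1-s)\zeta_k.$$
With $t=s(1-\theta)\in[0,1]$, it follows that
$$\zeta'+\theta\xi'\le(1-t)(\zeta_k+\theta\xi_k)+t\xi_k-s\theta^2\xi_k\le V_k.$$
By (3.8) and (3.9), $\zeta_n=\zeta'$ and $\xi_n\le\xi'+\omega\le2\sigma+\omega$. As $\theta_n\le\theta$, we get
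$$\zeta_n+\theta_n\xi_n\le V_k+\theta\omega=V_n.$$
So the inequality that fails is the first one, and $\xi_n>V_n\ge\sigma$. Consequently $n$ is a record, and $n>\sigma/\omega>m$ by (3.9). Moreover $\xi_n-\zeta_n>\theta_n\xi_n$, which forces $\theta_n<1$. Hence
$$X_n-Y_n\ge\xi_n-\zeta_n>\theta_n\sigma=3\sqrt{\delta_n+\omega}.$$
For $a=X_n+\omega\le b+4\sigma$, inequality (3.10) gives $\Gamma(x_n,a)>\delta_n$, so $h^{\omega,a}$ is bad at $n$. Lemma 3.4 completes the proof. □

**Corollary 3.7.** *Fix an admissible method and a sequence $0<\psi_n\to0$.*

(i) *There is $h\in\mathcal A$ with $\limsup n^{2/3}\max\{R(x_n),G(x_n)\}/\psi_n=\infty$.*

(ii) *Let $\frac23<\alpha\le1$, and suppose that $R(x_n)=O(n^{-\alpha})$ for each $h\in\mathcal A$, with a constant that may depend on $h$. Then there is $h\in\mathcal A$ with $\limsup n^{2(1-\alpha)}G(x_n)/\psi_n=\infty$.*

*Proof.* Replacing $\psi_n$ by $\sup_{k\ge n}\psi_k$, we may assume that it is nonincreasing. For (i), take $\varepsilon_n=\delta_n=\psi_n^{1/2}n^{-2/3}$. The expression in (3.14) is then $O(\psi_N^{1/2})$.

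For (ii), take $\delta_n=\psi_n^{1/2}n^{-2(1-\alpha)}$, so that $\sum_{k\le N}\sqrt{\delta_k}=o(N^\alpha)$. Put $\varepsilon_N=K_NN^{-\alpha}$, where $K_N\to\infty$ so slowly that $\varepsilon_N\sum_{k\le N}\sqrt{\delta_k}\to0$ and $N\varepsilon_N^{3/2}\to0$. Then (3.14) holds. For each $h$, the inequality $R(x_n)\ge\varepsilon_n$ occurs only finitely often, so the function given by Theorem 3.6 has $G(x_n)\ge\delta_n$ infinitely often. □

As an application, consider BiG-SAM,
$$x_{n+1}=t_n(x_n-sFx_n)+(1-t_n)Tx_n,\qquad t_n=\min\Big\{1,\frac2{n(1-\beta)}\Big\},$$
where $\beta$ is the contraction constant of $I-sF$. It is admissible for $0<s\le\frac25$, and $R(x_n)=O(1/n)$ by [5, Lemma 5]. Part (ii) with $\alpha=1$ and Remark 2.2 show that, for any null sequence $\psi_n>0$, some $h\in\mathcal A$ gives $f(x_n)-f(x^*)\ge\psi_n$ infinitely often.

Finally, we determine the constant. Let $\dim\mathscr H\ge2$, $F=I$ and $x_1=0$, and prescribe a nonincreasing sequence $\{s_n\}\subset[0,1]$. Then $\{y_n\}$ in (3.1) is Halpern's iteration with anchor $0$. Here $\mu_n=1$, so both rules of Algorithm 3.1 reduce to $s_n=\lambda_n$ when $\lambda_n\le 1$. Define
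$$W_n=\sup\{G(x_n):\ T\text{ is nonexpansive and has a fixed point of norm at most }1\}.$$
Put $B_1=0$, $B_{n+1}=(1-s_n)B_n+1$, $P_n=B_{n+1}-\frac12$ and $\ell_n=B_{n+1}-B_n=1-s_nB_n$. Then $\ell_1=1$ and
$$\ell_n=(1-s_n)\ell_{n-1}+(s_{n-1}-s_n)B_{n-1}.\tag{3.16}$$
Thus $\ell_n\ge0$ and $s_nB_n\le1$.

**Lemma 3.8.** *Let $m\ge1$ and $J\ge0$ be integers, and put $\theta=\frac\pi{2J+1}$, $\rho_J=\frac12\cot\frac\theta2$ and $C_J=\sum_{j=1}^J\cos j\theta$. Then*
$$W_{m+J+1}\ge\frac{\frac12P_m+\ell_m(P_m-J)C_J-\rho_J^2}{P_m^2+\rho_J^2}.\tag{3.17}$$

*Proof.* We join a translation to a rotation. Identify a plane in $\mathscr H$ with $\mathbb C$, let $\mathcal Q$ be its closed first quadrant, and put $q=B_{m+1}-1$. Define
$$T(q-t)=q+1-t\quad(t\ge0),\qquad T(q+z)=q+1+e^{i\theta}z\quad(z\in\mathcal Q).$$
Each piece is an isometry. Also $|t+e^{i\theta}z|\le|t+z|$, because $\operatorname{Re}(e^{i\theta}z)\le\operatorname{Re}z$ on $\mathcal Q$. So $T$ is nonexpansive. Extend it to the plane by Lemma 2.5, and to $\mathscr H$ by composing with the orthogonal projection. Since $(1-e^{i\theta})^{-1}=\frac12+i\rho_J\in\mathcal Q$, the point $p=P_m+i\rho_J$ is fixed.

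As $\{B_k\}$ is nondecreasing, $x_k=B_k$ for $k\le m+1$, and $y_m=q$. Put $\Delta_j=x_{m+j+1}-x_{m+j}$. For $0\le j\le J$, let $S_j\subset\mathcal Q$ be the convex cone $\{re^{i\varphi}:r\ge0,\ 0\le\varphi\le j\theta\}$. We claim that
$$y_{m+j}\in q+\mathcal Q,\qquad\Delta_j\in\ell_m(1-s_{m+1})^je^{ij\theta}+S_j,\qquad0\le j\le J.$$
This holds for $j=0$. If it holds up to some $j<J$, then $x_{m+j}=B_m+\sum_{l<j}\Delta_l\in S_j$. Since the steps are nonincreasing,
$$y_{m+j+1}-y_{m+j}=(1-s_{m+j+1})\Delta_j+(s_{m+j}-s_{m+j+1})x_{m+j}\in\ell_m(1-s_{m+1})^{j+1}e^{ij\theta}+S_j.$$
Hence $y_{m+j+1}\in q+\mathcal Q$ and $\Delta_{j+1}=e^{i\theta}(y_{m+j+1}-y_{m+j})$, which proves the claim.

For $j\le J$ we have $(1-s_{m+1})^j\ge1-Js_{m+1}\ge1-J/P_m$. With $n=m+J+1$, summing the increments gives
$$\operatorname{Re}x_n\ge P_m+\tfrac12+\ell_m(1-J/P_m)C_J,\qquad\operatorname{Im}x_n\ge0.$$
Thus $\langle p,x_n-p\rangle$ is at least the numerator in (3.17). The rescaled mapping $x\mapsto T(|p|x)/|p|$ has the unit fixed point $p/|p|$ and the iterates $x_n/|p|$. This proves (3.17). □

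**Theorem 3.9.** *Let $\dim\mathscr H\ge2$, $F=I$ and $x_1=0$.*

(i) *If $s_n=cn^{-\alpha}$ with $0<c\le1$ and $0<\alpha<1$, then*
$$W_n\sim\frac{s_n}2+\frac{\alpha^2}{4n^2s_n^2}.$$

(ii) *Every prescribed nonincreasing sequence $\{s_n\}\subset[0,1]$ satisfies*
$$\limsup_{n\to\infty}n^{2/3}W_n\ge(3/16)^{1/3},$$
*and equality holds for $s_n=(2/(3n))^{2/3}$.*

*Proof.* We first simplify (3.17). Both $\rho_J$ and $C_J=\frac1{2\sin(\theta/2)}-\frac12$ equal $2J/\pi+O(1)$. Suppose that $m,J,\ell$ vary so that
$$P_m\to\infty,\qquad0\le\ell\le\ell_m,\qquad\ell\to0,\qquad J=(\tfrac\pi4+o(1))P_m\ell+O(1).$$
Then $J=o(P_m)$, and the numerator in (3.17) is at least $\frac12P_m+(\frac14+o(1))P_m^2\ell^2-O(P_m\ell+1)$. Therefore
$$W_{m+J+1}\ge(1-o(1))\Big(\frac1{2P_m}+\frac{\ell^2}4\Big).\tag{3.18}$$

(i) Lemma 2.6, applied to (3.16) with $B_n\le1/s_n$, gives $\ell_n\to0$. Hence $B_n\sim1/s_n$, and a second application gives $\ell_n\sim\alpha/(ns_n)$. For large $n$ take
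$$J=\Big\lfloor\frac{\pi\alpha}{4ns_n^2}\Big\rfloor=o(n),\qquad m=n-J-1,\qquad\ell=\ell_m.$$
Then (3.18) is the required lower bound.

For the upper bound we need the proof of Theorem 3.2 to be uniform in $T$. We have $\|x^*\|\le1$ and
$$\|x_{n+1}-x^*\|\le(1-s_n)\|x_n-x^*\|+s_n\|x^*\|,$$
so $\|x_n-x^*\|\le1$ and $\|x_n\|\le2$. Inequality (3.2) holds with $\eta=L=1$ for all $n\ge2$. Taking suprema over $T$ and using Lemma 2.6, we get $\sup_Tv_n=O(1/n)$. By (3.3) with $p=x^*$,
$$\|x_n\|^2-\|x_n\|\le v_n/s_n+2s_n,$$
so $\sup_T\|x_n\|\le1+o(1)$. Lemma 2.6 now gives $\sup_Tv_n\le(\alpha+o(1))/n$, and (3.4) proves the upper bound.

(ii) Suppose that $\limsup n^{2/3}W_n<K<\infty$. Taking $J=0$ in (3.17) gives $W_{m+1}\ge1/(2P_m)$, so $P_m\ge m^{2/3}/(2K)$ for large $m$. Apply (3.18) with $\ell=\min\{\ell_m,m^{-1/4}\}$ and $J=\lfloor\pi P_m\ell/4\rfloor$. For large $m$ we obtain
$$\frac1{2P_m}+\frac{\ell^2}4\le Km^{-2/3}.$$
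This eventually forces $\ell=\ell_m$. Since $P_m-P_{m-1}=\ell_m=O(m^{-1/3})$, the number $\beta=\limsup m^{-2/3}P_m$ is finite, and $\beta\ge1/(2K)$. The last display gives
$$\limsup m^{1/3}\ell_m\le2\sqrt{K-1/(2\beta)}.$$
Summing over $m$, we get $\beta\le3\sqrt{K-1/(2\beta)}$. By the arithmetic–geometric mean inequality,
$$K\ge\frac1{4\beta}+\frac1{4\beta}+\frac{\beta^2}9\ge3\Big(\frac1{144}\Big)^{1/3}=\Big(\frac3{16}\Big)^{1/3}.$$
For $\alpha=\frac23$ and $c=(2/3)^{2/3}$, part (i) gives $n^{2/3}W_n\to\frac34c=(3/16)^{1/3}$. □

**Remark 3.10.** The average $z_n=\sum_{k=0}^n\lambda_k\mu_kx_k/\sum_{k=0}^n\lambda_k\mu_k$ used in [4] cannot match Theorem 3.2. Take $\mathscr H=\mathbb R$, $F=I$, $T\equiv1$, $x_0=1$ and $x_1=2$. Then $G(z_n)=\lambda_1/\sum_{k=0}^n\lambda_k$. This has exact order $n^{\alpha-1}$ for $\lambda_n=n^{-\alpha}$ with $0<\alpha<1$. Under the hypothesis $\sum\lambda_n^2<\infty$ of [4], it is at least a constant multiple of $n^{-1/2}$.

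**Remark 3.11.** The exponent $2/3$ concerns guarantees valid at all large $n$. If $F$ is Lipschitz and both $\eta$ and a large horizon $N$ are known, the constant step $2\ln N/(\eta N)$ gives $\max\{R(x_N),G(x_N)\}=O(\ln N/N)$ by (3.2) and (3.4). Kornowski and Shamir [17] drew attention to this distinction for gradient descent. Theorem 3.6 makes no claim about randomized rules, steps larger than $2/5$, or momentum.
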